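# Location-dispersion regression and the curse of dimensionality: a dichotomy for continuous functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A location-dispersion regression model imposes a structure on two functionals of the conditional distribution of the response, while the shape of that distribution may vary with the covariates. The structure is meant to remove the curse of dimensionality. We determine for which functionals it does so.

We consider all affine equivariant pairs of location and dispersion functionals that are continuous in a weighted $L_1$ norm. Rates are required to hold uniformly over error densities in compact classes of Student mixtures. Suppose that a constant location and dispersion can be estimated at rate $n^{-1/2}$ when the error density is a Lipschitz function of five covariates. We prove that the pair must then be a Lipschitz simultaneous M-functional in the sense of Huber. Five cannot be replaced by four. Conversely, every such pair permits root-$n$ estimation of the slopes in a partially linear location-dispersion model with a nondegenerate design and twice differentiable univariate components. This holds in any fixed dimension, with no smoothness of the error density in the covariates. For a Lipschitz pair that is not an M-functional, Hölder smoothness $u$ in $d$ covariates allows no rate faster than $n^{-4u/(4u+d)}$, under a differentiability condition on the pair if $u>1$. This bound applies to the median with the interquartile range. For $d\ge 4u$ it is attained by the mean with Gini's mean difference. The proofs rest on a vector-valued converse to Osband's convex level set principle.

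**Key words:** Convex level sets; Curse of dimensionality; Dispersion function; Identification function; M-functional; Minimax rate; Semiparametric regression.

## 1 Introduction

The spread of a response often depends on the covariates, and it can be of as much interest as the centre. Both can be measured in many ways. Van Keilegom and Wang (2008) accommodate these choices in the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad m(x)=T(F(\cdot|x)),\quad \sigma(x)=S(F(\cdot|x)),\tag{1.1}$$

where $T$ and $S$ are equivariant functionals of location and dispersion. The error need not be independent of $X$, so its skewness and tails may change with all $d$ covariates. They recommend semiparametric forms for $m$ and $\sigma$ as a way around the curse of dimensionality. Their root-$n$ theory covers the mean with the variance, and the median with the median or mean absolute deviation.

Each of these pairs solves two equations $E\psi((Y-\mu)/\sigma)=0$, and is thus a simultaneous M-functional (Huber, 1981). Model (1.1) is then a conditional moment model, of the kind studied by Ai and Chen (2003) and Chen, Linton and Van Keilegom (2003). Other familiar choices, such as the median and interquartile range of a box plot, are not defined in this way. One may hope that a different estimation method would handle them equally well. We show that, among continuous functionals and for uniform rates, no method does.

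The closest earlier work is in forecast evaluation. Osband (1985) observed that a functional defined by minimizing an expected loss has convex level sets. The same is true of a functional defined by moment equations. For real-valued functionals, converses under continuity and nondegeneracy conditions were obtained by Weber (2006), Lambert, Pennock and Shoham (2008) and Steinwart et al. (2014). Noarov and Roth (2023) used such a converse to characterize the functionals that can be multicalibrated. These converses separate a sublevel set from a superlevel set by a hyperplane, which has no analogue for a pair. Nor can they be applied coordinatewise, since the variance alone does not have convex level sets. Frongillo and Kash (2015) and Fissler and Ziegel (2016) studied vector-valued functionals, and the former showed that even flat level sets need not come from a loss. We know of no earlier result that derives moment equations from convexity in the vector case. Dimitriadis, Fissler and Ziegel (2024) characterized the losses that give consistent regression estimators, whereas our question concerns all estimators.

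On the statistical side, Robins and Ritov (1997) argued that uniformity is the appropriate way to express the curse of dimensionality. The exponent $4u/(4u+d)$ is familiar from nonlinear functionals with a given nonzero second-order term (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). For dispersion, Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026) determined the cost of a rough mean function when estimating a variance. The obstacle found here is different, since it is present when $m$ and $\sigma$ are both constant.

Our main result, Theorem 3.6, is a necessary and sufficient condition on a continuous pair $(T,S)$ for root-$n$ estimation in every dimension. It has three ingredients. First, a topological argument shows that a continuous open map into $\mathbb R^k$ with convex level sets has flat level sets of codimension $k$. Second, a Lipschitz pair whose level sets are not convex must violate convexity by at least $c\delta^2$ at every small scale $\delta$, although it need not have a second derivative. This yields a minimax lower bound. Third, for M-functionals we construct estimators whose rates are unaffected by the way the error density depends on $X$.

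Section 2 describes the model and the estimators. Section 3 states the assumptions and the results, and Section 4 applies them to classical functionals. Section 5 discusses what remains open. The proofs of the theorems are in the Appendix.

## 2 Estimation under general location and dispersion functionals

### 2.1 Location-dispersion model

Fix $p\ge0$ and let $w(y)=1+|y|^p$. Let $\mathcal F$ be the set of almost everywhere positive probability densities on $\mathbb R$ with $\int wf<\infty$. The functionals $T$ and $S>0$ are defined on $\mathcal F$, and we write $\Gamma=(T,\log S)$.

We identify $\theta=(\mu,\log\sigma)\in\mathbb R^2$ with the map $y\mapsto\mu+\sigma y$. Products and inverses refer to composition, so that $0$ is the identity and

$$\theta^{-1}\theta'=\big((\mu'-\mu)/\sigma,\ \log\sigma'-\log\sigma\big).\tag{2.1}$$

If $Y$ has density $f$, then $\theta f$ denotes the density of $\mu+\sigma Y$. Equivariance means that $\Gamma(\theta f)=\theta\,\Gamma(f)$. Let

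$$L=\{f\in\mathcal F:\Gamma(f)=0\},\qquad f^\circ=\Gamma(f)^{-1}f\in L.$$

We call $f^\circ$ the standardization of $f$. Model (1.1) says that the conditional density of $\varepsilon$ given $X=x$ belongs to $L$ for every $x$. We observe $n$ independent copies of $(X,Y)$.

We call $\Gamma$ an *M-functional* if there is a measurable $\psi:\mathbb R\to\mathbb R^2$ with $|\psi|\le Cw$ such that, for every $f\in\mathcal F$, the pair $(T(f),S(f))$ is the unique solution of

$$\int\psi\Big(\frac{y-\mu}{\sigma}\Big)f(y)\,dy=0.$$

With $\Psi(f)=\int\psi f$, this is equivalent to $L=\{f\in\mathcal F:\Psi(f)=0\}$. The equations need not arise from a minimization problem.

### 2.2 A motivating example

Let $f$ be a skewed density with median zero, and let $\check f(y)=f(-y)$. The two densities have the same median, median absolute deviation (MAD) and interquartile range (IQR). Divide the covariate space into very small cells, and give the response density $f$ or $\check f$ in each cell according to a coin toss. The conditional median, MAD and IQR are then constant.

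If no cell contains two observations, the responses look like a sample from $(f+\check f)/2$, independent of the covariates. This density has the same MAD as $f$. Its IQR is twice that MAD, which in general differs from the IQR of $f$. For $f$ close to a shifted standard exponential density, the two values are about $0.96$ and $1.10$. The data therefore determine the conditional MAD but not the conditional IQR.

The example shows why convexity of $L$ matters. It does not tell us which functionals have this property, or whether smoothness in $x$ can compensate for its absence.

### 2.3 Estimation of the location and dispersion functions

Let $\Gamma$ be an M-functional. Suppose that the true function $\vartheta_0=(m_0,\log\sigma_0)$ belongs to a class $\mathcal H$, and that the conditional error densities belong to a convex set $\mathcal E\subset L$. Let $a(\theta,\theta')$ be the point nearest to the origin in the closure of the convex set

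$$\{\Psi(\theta^{-1}\theta'f):f\in\mathcal E\}\subset\mathbb R^2.\tag{2.2}$$

When the truth is $\theta'$, the equations at $\theta$ are violated in this direction whatever the error density. For $\vartheta=(m,\log\sigma)$ and $\vartheta'$ in $\mathcal H$, put

$$h(x,y,\vartheta,\vartheta')=a^T\psi\Big(\frac{y-m(x)}{\sigma(x)}\Big)-\frac{|a|^2}{2},\qquad a=a(\vartheta(x),\vartheta'(x)).$$

Let $\phi(t)=\max(-1,\min(1,t))$, let $\lambda>0$ be a small constant, and let $\mathcal N$ be a finite subset of $\mathcal H$. Define

$$\hat\vartheta=\mathop{\rm argmin}_{\vartheta\in\mathcal N}\ \max_{\vartheta'\in\mathcal N}H_n(\vartheta,\vartheta'),\qquad H_n(\vartheta,\vartheta')=\sum_{i=1}^n\phi\big(\lambda h(X_i,Y_i,\vartheta,\vartheta')\big).\tag{2.3}$$

Estimation by pairwise tests follows Birgé (2006) and Baraud, Birgé and Sart (2017). The truncation is in the spirit of Catoni (2012).

### 2.4 Estimation of the parametric components

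Consider the partially linear specification used by Van Keilegom and Wang (2008),

$$Y=\alpha_0^TX_{(1)}+r_0(X_{(2)})+\exp\{\beta_0^TX_{(1)}+g_0(X_{(2)})\}\,\varepsilon,\tag{2.4}$$

with $X_{(1)}\in[0,1]^{d-1}$ and $X_{(2)}\in[0,1]$. We improve (2.3) by one step of a series instrumental variable method.

Split the sample into three parts of nearly equal size. From the first part compute the estimator (2.3), taking for $\mathcal N$ a smallest net of radius $n^{-2/5}$ in the supremum norm. Call the result $\tilde\vartheta=(\tilde m,\log\tilde\sigma)$. With $b=n^{-1/8}$, put

$$\tilde\varepsilon=\frac{Y-\tilde m(X)}{\tilde\sigma(X)},\qquad D={\rm diag}(1/\tilde\sigma(X),1),$$

$$\hat J=b^{-1}\big[\psi(\tilde\varepsilon+b)-\psi(\tilde\varepsilon),\ \ \psi(e^b\tilde\varepsilon)-\psi(\tilde\varepsilon)\big].$$

Let $K=\lceil n^{1/4}\rceil$. Let $V$ be the space of functions $v(x)=\Delta x_{(1)}+q(x_{(2)})$, where $\Delta$ is a $2\times(d-1)$ matrix and $q$ is an $\mathbb R^2$-valued function that is affine on each of $K$ equal intervals. We give $V$ the Euclidean norm $|v|_V^2=|\Delta|^2+\int|q|^2$.

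For a large fixed integer $M$, partition $[0,1]^d$ into boxes $A$ with sides $1/M$ in $x_{(1)}$ and $1/(MK)$ in $x_{(2)}$. Let $\mathbb P_2$ and $\mathbb P_3$ denote averages over the second and third parts of the sample, and put

$$\hat Gv=\big(K^{1/2}\,\mathbb P_2[1_A\hat JDv]\big)_A,\qquad \hat z=\big(K^{1/2}\,\mathbb P_3[1_A\psi(\tilde\varepsilon)]\big)_A.$$

Let $\hat v$ minimize $|\hat z-\hat Gv|$ over $V$. The estimator $(\hat\alpha,\hat\beta)$ consists of the coefficients of $x_{(1)}$ in $\tilde\vartheta+\hat v$.

## 3 Asymptotic results

### 3.1 Notations and assumptions

Fix $\nu\ge p+1$, let $\kappa$ be the density proportional to $(1+y^2)^{-\nu}$, and put $\|f\|_*=\sup_y|f(y)|/\kappa(y)$. Define

$$\mathcal C_R=\Big\{\int\theta\kappa\,d\pi(\theta):\ \pi\text{ a probability measure on }\{|\theta|\le R\}\Big\},\qquad\mathcal E_R=\mathcal C_R\cap L.$$

These Student mixtures are smooth and positive, and $\mathcal C=\bigcup_R\mathcal C_R$ is dense in $\mathcal F$. For densities $f_0$ and $f_1$ we write $f_t=(1-t)f_0+tf_1$. The norm of $L_2(P_X)$ is $\|\cdot\|_2$.

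For $u>0$ put $\ell=\lceil u\rceil$. Let $\mathcal P(d,u,R)$ be the set of laws $P$ with the following properties.

- The covariate $X$ is uniform on $[0,1]^d$.
- The conditional density $f(\cdot|x)$ of $Y$ belongs to $\mathcal C_R$, and $\Gamma(f(\cdot|x))=\theta(P)$ does not depend on $x$.
- For each $y$, the partial derivatives of $x\mapsto f(y|x)/\kappa(y)$ of orders $1,\dots,\ell-1$ are bounded by $R$. Those of order $\ell-1$ are Hölder continuous with exponent $u-\ell+1$ and constant $R$.

For $u=0$ the last property is replaced by measurability in $x$. Thus $\mathcal P(d,u,R)$ is the simplest case of (1.1), with only two unknown constants in $m$ and $\sigma$.

A parameter $\theta$ is *root-$n$ estimable* over a class if some estimator satisfies

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_PP\big(n^{1/2}|\hat\theta-\theta(P)|>t\big)=0.$$

Estimators may be randomized and may depend on the class.

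**Assumptions on the functional**

(A1) $\Gamma$ is equivariant, and continuous on $\mathcal F$ for the norm $\int w|f|$.

(A2) For each $R$, $\Gamma$ is Lipschitz on $\mathcal C_R$ for the norm $\|\cdot\|_*$.

(A3) For each $R$ there is a $C$ such that, for $f_0,f_1\in\mathcal C_R$, the derivatives of $t\mapsto\Gamma(f_t)$ of orders $1,\dots,\ell-1$ exist on $[0,1]$ and are Lipschitz with constant $C\|f_1-f_0\|_*$.

**Assumptions on the errors, for an M-functional**

(B1) The conditional density of $\varepsilon$ given $X=x$ belongs, for all $x$, to a convex set $\mathcal E\subset L$.

(B2) For each $R$ there is a $C$ such that the following holds for $f\in\mathcal E$ and $|\theta|\le R$. The map $\theta\mapsto\Psi(\theta f)$ has continuous first and second derivatives bounded by $C$, and

$$\int|\psi|^2\,\theta f\le C,\qquad|\theta|\le C|\Psi(\theta f)|.$$

**Other assumptions**

(C1) The class $\mathcal H$ is uniformly bounded. For some $\delta_n\ge n^{-1/2}$, every element of $\mathcal H$ is within $\|\cdot\|_2$-distance $\delta_n$ of $\mathcal N$. For each integer $j\ge1$, every ball of radius $j\delta_n$ contains at most $\exp(jn\delta_n^2)$ elements of $\mathcal N$.

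(C2) In (2.4), the vectors $\alpha_0,\beta_0$, the functions $r_0,g_0$ and their first two derivatives are bounded by $R$. The density of $X_{(2)}$ lies between $1/R$ and $R$, and $E\,{\rm Var}(X_{(1)}|X_{(2)})\ge I/R$.

**Remark 3.1.** Condition (A2) is necessary for root-$n$ estimation even without covariates. For an M-functional it implies that $\mathcal E=\mathcal E_R$ satisfies (B2). Both facts are shown in the proof of Theorem 3.6. Condition (A3) is void when $u\le1$. Conditions (B1) and (B2) do not require any continuity in $x$.

### 3.2 Characterization of M-functionals

The first result is not restricted to location and dispersion.

**Theorem 3.1** *Let $U$ be an open convex subset of a Banach space, and let $\Gamma:U\to\mathbb R^k$ be continuous and open. If all level sets of $\Gamma$ are convex, then each nonempty level set is the intersection of $U$ with a closed affine subspace of codimension $k$.*

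Each value of $\Gamma$ is thus identified by exactly $k$ linear equations. Openness cannot be dropped, as the function $\max(x,0)$ shows. For location and dispersion, it follows from equivariance.

**Theorem 3.2** *Assume (A1). The following are equivalent.*

*(i) $\Gamma$ is an M-functional.*

*(ii) $L$ is convex.*

*(iii) For every $R$, there is a uniformly consistent estimator of $\theta(P)$ over $\mathcal P(1,0,R)$.*

*The function $\psi$ is then unique, up to null sets and multiplication by an invertible matrix.*

### 3.3 Asymptotic results for other functionals

Smoothness in $x$ does not remove the dependence on the dimension.

**Theorem 3.3** *Assume (A1) and (A2), and suppose that $\Gamma$ is not an M-functional. There is an $R$ with the following property. For every $d\ge1$ and every $u>0$ for which (A3) holds, there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(d,u,R)}P\big(|\hat\theta-\theta(P)|\ge c\,n^{-4u/(4u+d)}\big)\ge\frac14.$$

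*If $T$ has convex level sets, as the mean and the median do, the bound holds for the dispersion coordinate alone.*

**Remark 3.2.** The bound carries over to the estimation of $(m,\log\sigma)$ in $L_2(P_X)$ in any model that contains $\mathcal P(d,u,R)$, whether linear, partially linear or single-index. When $d\ge12u$, even the preliminary rate $o_P(n^{-1/4})$ used in two-step semiparametric theory cannot hold uniformly. The bound also applies to the coefficients of a binary covariate in (2.4), by the reduction at the end of the Appendix.

### 3.4 Asymptotic results for M-functionals

**Theorem 3.4** *Let $\Gamma$ be an M-functional, let $\vartheta_0\in\mathcal H$, and assume (B1), (B2) and (C1). For a suitable $\lambda$, the estimator (2.3) satisfies*

$$E\|\hat\vartheta-\vartheta_0\|_2^2\le C\delta_n^2.$$

*The constants $\lambda$ and $C$ depend only on the constants in (B2) and the bound on $\mathcal H$.*

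The rate is therefore governed by the size of the model for $m$ and $\sigma$. For the class in (C2), the metric entropy in the supremum norm at radius $\delta$ is $O(\delta^{-1/2})$ (Van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives the rate $n^{-2/5}$ in every fixed dimension.

**Theorem 3.5** *Let $\Gamma$ be an M-functional, and assume (2.4), (B1), (B2) and (C2). If $M$ is large enough, the estimator of Section 2.4 satisfies*

$$|\hat\alpha-\alpha_0|+|\hat\beta-\beta_0|=O_P(n^{-1/2}),$$

*uniformly over all laws that satisfy these conditions with given $d$, $R$ and $\mathcal E$.*

### 3.5 The dichotomy

The main theorem assumes only equivariance and continuity.

**Theorem 3.6** *Assume (A1). The following are equivalent.*

*(a) For every $R$, the parameter $\theta(P)$ is root-$n$ estimable over $\mathcal P(5,1,R)$.*

*(b) $\Gamma$ is an M-functional and satisfies (A2).*

*(c) For every $d\ge2$ and $R$, the parameter $(\alpha_0,\beta_0)$ is root-$n$ estimable over the laws (2.4) that satisfy (C2) and have conditional error densities in $\mathcal E_R$.*

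**Remark 3.3.** Statement (a) concerns two constants, a known design, and an error density that is Lipschitz in five covariates. Statement (c) allows unknown functions, an unknown design, any number of covariates and arbitrary dependence of the error density on them. Section 4.3 shows that the equivalence fails if five is replaced by four.

## 4 Examples

### 4.1 Mean and median regression

The three pairs of Van Keilegom and Wang (2008) correspond to

$$\psi(y)=(y,\ y^2-1),\qquad({\rm sign}\,y,\ {\rm sign}(|y|-1)),\qquad({\rm sign}\,y,\ |y|-1).$$

They satisfy (A1) with $p=2$, $0$ and $1$ respectively. They satisfy (A2) because the densities in $\mathcal C_R$ lie between two positive multiples of $\kappa$. Hence statement (c) holds for all three.

Condition (A2) is not automatic for M-functionals. Take $p=3$ and $\psi(y)=(y^3-3y,\ y^2-1)$. If $c_3$ is the third cumulant, the equations have the unique solution

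$$T=EY-(c_3/2)^{1/3},\qquad S^2={\rm Var}(Y)+|c_3/2|^{2/3}.$$

This pair satisfies (A1). Along the segment from $\kappa$ to $\kappa(\cdot-1)$ we have $c_3=t(1-t)(1-2t)$, so (A2) fails.

### 4.2 Interquartile range and trimmed means

Influence functions give a simple way to rule out a functional. Let $\Gamma$ be an M-functional, let $f\in L$, and let $\iota_f$ be the influence function of $T$ or $S$ at $f$. If $\zeta$ is bounded, $\int\zeta f=0$ and $\int\psi\zeta f=0$, then $(1+t\zeta)f\in L$ for small $|t|$. Hence $\int\iota_f\zeta f=0$. It follows that $\iota_f$ is a linear combination of $1,\psi_1,\psi_2$, and the constant vanishes because $\int\iota_ff=0$. So *the influence functions at all standardized densities lie in one space of dimension two.*

Let $S=Q_3-Q_1$ be the interquartile range, and let $T$ be any location functional such that (A1) holds. For $f\in L\cap\mathcal C$, the influence function of $S$ is a step function with jumps at $Q_1(f)$ and $Q_3(f)$. If $\Gamma$ is an M-functional, $Q_1$ therefore takes finitely many values on $L\cap\mathcal C$. This set is the image of $\mathcal C$ under standardization, so it is connected and dense in $L$. Hence $Q_1$ is constant on $L$, and

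$$T=(1-c)Q_1+cQ_3$$

for some constant $c$. Conversely, each such $T$ gives an M-functional, with $\psi(y)=(1\{y\le-c\}-\frac14,\ 1\{y\le1-c\}-\frac34)$. Thus the IQR can be paired with the midhinge, but not with the median or the mean.

The pair (median, IQR) satisfies (A2) and (A3) for every $u$. To see this, differentiate the equation $(1-t)F_0(Q)+tF_1(Q)=\tau$ for a quantile $Q=Q(t)$ repeatedly. Every term either equals $(F_1-F_0)(Q)$ or contains a derivative of $Q$. The coefficient of the highest derivative is $f_t(Q)$, which is bounded below, and the other coefficients are bounded. By induction, all derivatives of $Q$ are $O(\|f_1-f_0\|_*)$. Theorem 3.3 therefore applies to the IQR in median regression.

The influence function of a trimmed mean has kinks at the two trimming quantiles. If the trimmed mean were part of an M-functional satisfying (A1), the same argument would make it a fixed affine combination of these quantiles, which it is not. No choice of a continuous dispersion functional can repair this.

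### 4.3 Gini's mean difference

Let $S(f)=\iint|y-y'|f(y)f(y')\,dy\,dy'$ and $p=1$. The influence function satisfies $\iota_f''=4f$. If $(T,S)$ were an M-functional, $L$ would lie in a space of dimension two. This is impossible for a nonempty set of the form $\{f\in\mathcal F:\Psi(f)=0\}$. Hence no $T$ makes $(T,S)$ an M-functional.

Now let $T$ be the mean. Then $T(f_t)$ and $S(f_t)$ are polynomials in $t$ whose nonconstant coefficients are $O(\|f_1-f_0\|_*)$, and $S$ is bounded below on $\mathcal C_R$. So (A1)–(A3) hold. Let $\Pi$ be the projection in $L_2[0,1]^d$ onto piecewise polynomials of degree less than $\ell$ on cubes of side $b$, with kernel $\Pi(x,x')$. Estimate $\mu$ by the sample mean and $\sigma$ by the usual estimator of a quadratic functional,

$$\hat\sigma=\frac1{n(n-1)}\sum_{i\ne j}\Pi(X_i,X_j)\,|Y_i-Y_j|.$$

Uniformly over $\mathcal P(d,u,R)$,

$$\sigma-E\hat\sigma=\iint|y-y'|\,\big\langle(I-\Pi)f(y|\cdot),(I-\Pi)f(y'|\cdot)\big\rangle\,dy\,dy'=O(b^{2u}).$$

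We have $\sup_x\int|\Pi(x,x')|\,dx'=O(1)$ and $\iint\Pi^2=O(b^{-d})$, and $E(Y^2|X)$ is bounded. Hoeffding's decomposition gives ${\rm Var}(\hat\sigma)=O(n^{-1}+n^{-2}b^{-d})$. With $b\asymp n^{-2/(4u+d)}$, the error is

$$O_P\big(n^{-1/2}+n^{-4u/(4u+d)}\big).$$

So the rate in Theorem 3.3 is attained when $d\ge4u$. Taking $d=4$ and $u=1$ gives a pair that is root-$n$ estimable over every $\mathcal P(4,1,R)$ and is not an M-functional.

## 5 Discussion

Measures of location and dispersion are usually chosen for robustness or ease of interpretation. When the shape of the error distribution may depend on the covariates, this choice also decides whether a structured model has a rate that is free of the dimension. The two measures must be chosen together, as the IQR shows.

Our lower bounds concern uniform performance. They do not apply when the error is known to be independent of the covariates. Discontinuous functionals, such as the mode, are excluded by (A1). For functionals that are not M-functionals we have found the best possible exponent, but a given pair may have a slower rate.

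The estimators of Section 2 serve to establish rates. They use the class $\mathcal E$ and a search over a net, and we have not studied their limit distributions. Practical and efficient versions remain to be developed.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 3.1.** Fix a nonempty level set, which we may take to be $L=\Gamma^{-1}(0)$. Let $A$ be its affine hull, and let $\mathbb S$ be the unit sphere of $\mathbb R^k$.

*Step 1: small spheres that cannot be contracted.* We use the selection theorem of Michael (1956): a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

Let $B$ be an open ball centred at $f\in L$, with $\bar B\subset U$. For $v$ in the open set $\Gamma(B)$, let $\Phi(v)$ be the closure of $B\cap\Gamma^{-1}(v)$. It is nonempty, closed, convex and contained in $\Gamma^{-1}(v)$. For open $O$, the set $\{v:\Phi(v)\cap O\neq\emptyset\}=\Gamma(B\cap O)$ is open. So $\Phi$ is lower semicontinuous.

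Restricting a selection to a small sphere gives a continuous map $s:\mathbb S\to\bar B\setminus L$ with $\Gamma(s(v))=\tau v$ for some $\tau>0$. Its composition with $\Gamma/|\Gamma|$ is the identity of $\mathbb S$. Hence $s$ is not homotopic to a constant in $U\setminus L$.

*Step 2: $L=A\cap U$.* Suppose that $f'\in(A\cap U)\setminus L$. Since $L$ is convex, $f'=f_0+t_1(f-f_0)$ for some $f_0,f\in L$ and $t_1>1$. Consider the dilations $D_t(z)=f_0+t(z-f_0)$ for $1\le t\le t_1$. Choose the ball $B$ around $f$ so small that every $D_t(\bar B)$ lies in $U$, and that the ball $D_{t_1}(\bar B)$ around $f'$ misses $L$.

If $z\notin L$, then $D_t(z)\notin L$, because $z$ lies on the segment from $f_0$ to $D_t(z)$. So $D_t\circ s$ deforms $s$, within $U\setminus L$, into a ball that misses $L$. There it can be contracted, contrary to Step 1.

*Step 3: $A$ is closed.* Translate so that $0\in L$. If $z\in\bar A$, a small positive multiple of $z$ lies in $U$ and is a limit of points of $A\cap U=L$. It belongs to $L$ by continuity, so $z\in A$.

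*Step 4: the codimension is $k$.* Suppose it exceeds $k$, possibly being infinite. As $U\setminus L$ is open, $s$ is homotopic in that set to a piecewise linear map on a fine triangulation of $\mathbb S$. The image is a finite union of simplices with at most $k$ vertices. Each simplex spans, together with $A$, a proper closed subspace. Choose $z\in U$ outside these finitely many subspaces. The segments from $z$ to the image avoid $A$, so the map can be contracted in $U\setminus L$. This contradicts Step 1.

Suppose the codimension is $j<k$. Let $P$ be a continuous projection along $A$ onto a complement $N$, and take $s$ in a sufficiently small ball around $0$. The homotopy $(1-t)s+tPs$ stays in $U\setminus A$. Thus the identity of $\mathbb S$ factors, up to homotopy, through $(N\cap U)\setminus\{0\}$. If $j=0$, this set is empty. Otherwise it is homotopy equivalent to a sphere of dimension $j-1$, whose homology in degree $k-1$ vanishes. Both cases are impossible. $\square$

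**Facts about the classes $\mathcal C_R$.** Let $\mathbb B$ be the Banach space of functions $f$ for which $f/\kappa$ extends continuously to $[-\infty,\infty]$, with norm $\|\cdot\|_*$. This norm dominates a multiple of $\int w|f|$. With $y=\tan\varphi$,

$$\frac{(\theta\kappa)(y)}{\kappa(y)}=\sigma^{2\nu-1}\{\sigma^2\cos^2\varphi+(\sin\varphi-\mu\cos\varphi)^2\}^{-\nu}.$$

The right side is smooth and positive on $\mathbb R^2\times[-\pi/2,\pi/2]$. This has the following consequences.

- The operators $f\mapsto\theta f$ on $\mathbb B$ are bounded, locally uniformly in $\theta$, and $\theta\mapsto\theta f$ is continuous for each $f\in\mathbb B$.
- The set $\mathcal C_R$ is convex and compact in $\mathbb B$, and its elements lie between $c\kappa$ and $C\kappa$.
- The map $\theta\mapsto\theta f\in\mathbb B$ has derivatives of every order, bounded uniformly over $f\in\mathcal C_R$ and bounded $\theta$.

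Under (A1), $\Gamma$ is bounded on $\mathcal C_R$. Together with (2.1), this gives a constant $C_R$ such that, for $R'\le R$ and $f\in\mathcal C_{R'}$,

$$f^\circ\in\mathcal C_{R'+C_R|\Gamma(f)|},\qquad\|f^\circ-f\|_*\le C_R|\Gamma(f)|.\tag{A.1}$$

Under (A1)–(A3), for $f_0,f_1\in\mathcal C_R$,

$$|\partial_t^jf_t^\circ(y)|\le C\|f_1-f_0\|_*\,\kappa(y),\qquad1\le j\le\ell,\tag{A.2}$$

where the bound for $j=\ell$ is understood as a Lipschitz constant. Indeed, $f_t^\circ=\Gamma(f_t)^{-1}f_0+t\,\Gamma(f_t)^{-1}(f_1-f_0)$. After differentiation, every term either contains a derivative of $\Gamma(f_t)$ or equals $\Gamma(f_t)^{-1}(f_1-f_0)$.

Truncation followed by convolution with a narrow copy of $\kappa$ shows that $\mathcal C$ is dense in $\mathcal F$. The map $(\theta,f)\mapsto\theta f$ is jointly continuous for the norm $\int w|f|$. So standardization is continuous, and $L\cap\mathcal C$ is dense in $L$. Finally, a relatively closed subset of $\mathcal F$ that contains its midpoints is convex. Therefore

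$$L\text{ not convex}\ \Longrightarrow\ f_{1/2}\notin L\text{ for some }f_0,f_1\in L\cap\mathcal C.\tag{A.3}$$

**Proof of Theorem 3.2.** *(i) implies (iii).* The marginal density of $Y$ belongs to $\mathcal C_R$. Integrating the moment equations over $x$ shows that $\Gamma$ takes the value $\theta(P)$ there. Choose $\hat f\in\mathcal C_R$ to minimize, up to $1/n$, the Kolmogorov distance to the empirical distribution of the responses. By compactness, $\Gamma$ is uniformly continuous on $\mathcal C_R$ for that distance. So $\Gamma(\hat f)$ is uniformly consistent.

*(iii) implies (ii).* If $L$ is not convex, take $f_0,f_1$ from (A.3). Divide $[0,1]$ into $n^3$ equal intervals, and assign $f_0$ or $f_1$ to each by independent fair coins. Every resulting law has $\theta(P)=0$. With probability at least $1-1/n$, the design points fall in distinct intervals. Hence the mixed law of the sample is within $1/n$, in total variation, of the law under which $Y$ has density $f_{1/2}$ and is independent of $X$. Since $\Gamma(f_{1/2})\ne0$, (iii) fails.

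*(ii) implies (i).* Let $U=\{f\in\mathbb B:\int f=1,\ \inf f/\kappa>0\}$. This is an open convex subset of a closed hyperplane of $\mathbb B$, and $\mathcal C\subset U\subset\mathcal F$. The map $\Gamma$ is continuous on $U$. It is open because $\theta\mapsto\theta f$ is continuous and $\Gamma(\theta f)=\theta\Gamma(f)$. Its level sets $U\cap\theta L$ are convex. Theorem 3.1 gives a continuous linear map $\Psi:\mathbb B\to\mathbb R^2$ such that

$$L\cap U=\{f\in U:\Psi(f)=0\},$$

and such that $\Psi(U)$ is a neighbourhood of $0$.

We next show that $\Psi$ is an integral. Fix $f_0\in L\cap U$. By (A1) and compactness, there is an $\eta>0$ such that $|\Gamma(f')-\theta|\le1$ whenever $f'\in\mathcal F$, $|\theta|\le1$ and $\int w|f'-\theta f_0|\le\eta$. For $f\in U$, put $t=c/\int wf$. If $c$ is small enough, independently of $f$, the continuous map

$$\theta\mapsto\theta-\Gamma\big((1-t)\theta f_0+tf\big)$$

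sends the unit disc into itself. At a fixed point, which exists by Brouwer's theorem, we have $(1-t)\Psi(\theta f_0)+t\Psi(f)=0$. Hence $|\Psi(f)|\le C\int wf$ on $U$. By homogeneity and continuity, this holds for all nonnegative $f\in\mathbb B$. Taking positive and negative parts gives $|\Psi(f)|\le C\int w|f|$ on $\mathbb B$. By the Hahn–Banach theorem and $L_1$ duality, $\Psi(f)=\int\psi f$ with $|\psi|\le Cw$. We use this formula to extend $\Psi$ to $\mathcal F$.

Since $L\cap\mathcal C$ is dense in $L$, $\Psi$ vanishes on $L$. For the converse, the density of $\mathcal C$ gives three elements of $\mathcal C$ whose images form a triangle with $0$ in its interior. So some $\Psi(\mathcal C_{R_0})$ contains a closed disc of radius $\tau>0$ around $0$. For every $f\in\mathcal C$, we can therefore find $f^+\in\mathcal C_{R_0}$ with

$$(1-t)f+tf^+\in L,\qquad t=\frac{|\Psi(f)|}{|\Psi(f)|+\tau}.\tag{A.4}$$

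Now let $f\in\mathcal F$ satisfy $\Psi(f)=0$. Apply (A.4) to a sequence in $\mathcal C$ that converges to $f$. The values of $t$ tend to zero, so $f$ is a limit of elements of $L$, and $f\in L$.

For uniqueness, let $\tilde\psi$ also represent $\Gamma$. The argument at the start of Section 4.2 applies with a component of $\tilde\psi$ in place of $\iota_f$, and also with the roles of $\psi$ and $\tilde\psi$ exchanged. So their components span the same space, which has dimension two. $\square$

For Theorem 3.3 we need the modulus of nonconvexity

$$\omega_R(\delta)=\sup\big\{|\Gamma(f_t)|:\ f_0,f_1\in\mathcal E_R,\ \|f_1-f_0\|_*\le\delta,\ 0\le t\le1\big\}.$$

**Lemma A.1** *Assume (A1) and (A2). If $L$ is not convex, there are $R$ and $c>0$ such that $\omega_R(\delta)\ge c\delta^2$ for all $0<\delta\le1$.*

**Proof.** We smooth a path in $L$ by repeated averaging, and standardize after each step. If $\omega_R(\delta)$ were too small, the path would approach a point outside $L$.

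Take $f_0,f_1$ from (A.3). By continuity, there is a $\rho>0$ with $\|f-f_{1/2}\|_*\ge\rho$ for all $f\in L\cap\mathcal C$. Define $\gamma(t)=f_t^\circ$ on $[0,1]$, with $\gamma(t)=f_0$ for $t<0$ and $\gamma(t)=f_1$ for $t>1$. By (A.1) and (A.2) with $\ell=1$, this path lies in some $\mathcal E_{R-1}$ and has a Lipschitz constant $C_1$. Let $C_2=C_R$ be the constant in (A.1).

Choose $K\ge2$, and then $c>0$, such that

$$C_1(4C_1+1)K^{-1/2}\le\rho/4,\qquad 2KC_2c\le\min(1,\rho/4),\qquad4(2K)^{1/2}C_2c\le1/2.$$

Suppose that $\omega:=\omega_R(\delta)<c\delta^2$ for some $\delta\le1$. Let $N$ be an even integer between $K\delta^{-2}$ and $2K\delta^{-2}$. For $i\in\mathbb Z$, define elements of $L$ by

$$\gamma^0_i=\gamma\Big(\frac{i\delta}{2C_1}\Big),\qquad\gamma_i^{l+1}=\Big(\frac{\gamma_i^l+\gamma_{i+1}^l}2\Big)^\circ.$$

We claim that, for $l\le N$ and all $i$,

$$\gamma_i^l\in\mathcal C_{R-1+lC_2\omega}\subset\mathcal C_R,\qquad\|\gamma_{i+1}^l-\gamma_i^l\|_*\le\delta.\tag{A.5}$$

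This holds for $l=0$, with $\delta/2$ in place of $\delta$. Suppose it holds before step $l$. Then $|\Gamma|\le\omega$ at each midpoint formed so far, and (A.1) gives the first part of (A.5). Let $B$ be the averaging operator $(Bz)_i=(z_i+z_{i+1})/2$. Again by (A.1),

$$\gamma^l=B^l\gamma^0+\sum_{j=0}^{l-1}B^je^{l-j},\qquad\sup_i\|e^{l-j}_i\|_*\le C_2\omega,\tag{A.6}$$

where $e^j=\gamma^j-B\gamma^{j-1}$. The weights of $B^j$ are the binomial probabilities $\binom js2^{-j}$. They are unimodal and at most $(j+1)^{-1/2}$. So the absolute differences of successive weights sum to at most $2(j+1)^{-1/2}$. Hence

$$\|\gamma^l_{i+1}-\gamma^l_i\|_*\le\frac\delta2+2C_2\omega\sum_{j=0}^{l-1}(j+1)^{-1/2}\le\frac\delta2+4N^{1/2}C_2\omega\le\delta,$$

which proves the claim.

Now $(B^N\gamma^0)_{-N/2}=E\gamma(Z\delta/(2C_1))$, where $Z$ is a centred binomial variable with $N$ trials and success probability $1/2$. We have

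$$P(|Z|\le2C_1/\delta)\le(4C_1/\delta+1)N^{-1/2}\le(4C_1+1)K^{-1/2}.$$

Outside this event, the path takes the values $f_0$ and $f_1$ with equal probabilities. Also $\|\gamma(t)-f_{1/2}\|_*\le C_1$ for all $t$. Together with (A.6), this gives

$$\|\gamma^N_{-N/2}-f_{1/2}\|_*\le\rho/4+NC_2\omega\le\rho/2.$$

Since $\gamma^N_{-N/2}\in L\cap\mathcal C$, this contradicts the choice of $\rho$. $\square$

**Proof of Theorem 3.3.** We compare a mixture of locally perturbed laws with a single law, as in Birgé and Massart (1995) and Robins et al. (2009). Here $\Gamma$ must be exactly constant in $x$ under both hypotheses. We achieve this with a random phase.

*Step 1: separation.* By Theorem 3.2, $L$ is not convex. Let $1/b=\lceil n^{2/(4u+d)}\rceil$ and $\delta=c_0b^u$, where $c_0$ is small. By Lemma A.1, there are $f_0,f_1$ in a fixed class $\mathcal E_{R'}$ such that

$$\|f_1-f_0\|_*\le\delta,\qquad\omega:=\max_t|\Gamma(f_t)|\ge c\delta^2.$$

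Let the maximum be attained at $t^*$. By (A.1), all $f_t$ and $f_t^\circ$ lie in a fixed class $\mathcal C_R$, and $\|f_t^\circ-f_t\|_*\le C\omega$.

Extend the indicator of $[0,t^*]$ with period one, and convolve it with a smooth density supported in $[-\eta/4,\eta/4]$. The resulting function $\chi$ takes values in $[0,1]$ and has mean $t^*$. In each period it equals $0$ or $1$ outside a set of measure at most $\eta$. Its derivatives are bounded in terms of $\eta$ alone. Put

$$\bar f=\int_0^1f^\circ_{\chi(v)}\,dv\in\mathcal C_R.$$

Since $f_0$ and $f_1$ are already standardized, $\|\bar f-f_{t^*}\|_*\le C\eta\omega$. By (A2), we can fix $\eta$, independently of $n$ and $c_0$, so that

$$|\Gamma(\bar f)|\ge\omega/2.\tag{A.7}$$

*Step 2: the prior.* Let $\varphi$ be a smooth function that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $U=(U_j)_{j\in\mathbb Z^d}$ be independent uniform variables on $[0,1]$, and put

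$$\xi(x)=\sum_jU_j\,\varphi(x/b-j),\qquad f_U(\cdot|x)=f^\circ_{\chi(\xi(x))}.$$

For every $x$, at least one $U_j$ has coefficient one. So $\xi(x)$ is uniform modulo one, and $Ef_U(\cdot|x)=\bar f$ for all $x$.

By (A.2), the function $x\mapsto f_U(y|x)/\kappa(y)$ has oscillation $O(\delta)$. Its derivatives of order $j$ are $O(\delta b^{-j})$ for $1\le j\le\ell$, the last in the Lipschitz sense. The increments of its derivatives of order $\ell-1$ are thus at most

$$C\delta b^{1-\ell}\min(1,|x-x'|/b)\le Cc_0|x-x'|^{u-\ell+1}.$$

For small $c_0$, every corresponding law $P_U$ belongs to $\mathcal P(d,u,R)$, with $\theta(P_U)=0$. Let $\bar P$ be the law under which $Y$ has density $\bar f$ and is independent of $X$. It belongs to the same class, with $\theta(\bar P)=\Gamma(\bar f)$.

*Step 3: distance between the hypotheses.* Let $U'$ be an independent copy of $U$. For each cube $b(j+[0,1]^d)$ contained in $[0,1]^d$, put

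$$Z_j=\int_{b(j+[0,1]^d)}\int\frac{\{f_U(y|x)-\bar f(y)\}\{f_{U'}(y|x)-\bar f(y)\}}{\bar f(y)}\,dy\,dx.$$

Then $EZ_j=0$ and $|Z_j|\le C\delta^2b^d$. The variable $Z_j$ depends only on the $(U_l,U'_l)$ with $|l-j|_\infty\le1$. So the $Z_j$ are independent within each of the $3^d$ residue classes modulo 3. Hölder's inequality over these classes and Hoeffding's lemma give

$$\int\Big(\frac{d\,EP_U^n}{d\bar P^n}\Big)^2d\bar P^n=E\Big(1+\sum_jZ_j\Big)^n\le E\exp\Big(n\sum_jZ_j\Big)\le\exp(Cn^2\delta^4b^d)\le\exp(Cc_0^4).$$

For small $c_0$, the total variation distance between $EP_U^n$ and $\bar P^n$ is at most $1/2$. By (A.7), any estimator then has error at least $\omega/4$ with probability at least $1/4$, under $\bar P$ or under some $P_U$. Since $\omega\ge c\,n^{-4u/(4u+d)}$, the bound follows.

If $T$ has convex level sets, then $T(\bar f)=0$ by continuity. The separation in (A.7) then lies entirely in the dispersion coordinate. $\square$

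**Proof of Theorem 3.4.** By (B2) and (2.1), $|a(\theta,\theta')|$ lies between two positive multiples of $|\theta-\theta'|$ on bounded sets. The function $a$ is continuous, because the set (2.2) varies continuously in the Hausdorff distance. The projection property gives $a^Tz\ge|a|^2$ for every $z$ in (2.2). Put

$$\Lambda(\vartheta,\vartheta')=E|a(\vartheta(X),\vartheta'(X))|^2\ge c\|\vartheta-\vartheta'\|_2^2.$$

By (B2), $Eh^2(X,Y,\vartheta,\vartheta')\le C_0\Lambda(\vartheta,\vartheta')$.

Choose $\vartheta^*\in\mathcal N$ with $\|\vartheta^*-\vartheta_0\|_2\le\delta_n$, and let $f^x$ be the error density at $x$. The conditional mean of $\psi((Y-m(x))/\sigma(x))$ is $\Psi(\vartheta(x)^{-1}\vartheta_0(x)f^x)$. Replacing $\vartheta_0$ by $\vartheta^*$ changes it by at most $C|\vartheta^*(x)-\vartheta_0(x)|$. After this replacement it belongs to the set (2.2) for $(\vartheta(x),\vartheta^*(x))$, and it is zero if $\vartheta=\vartheta^*$. Since $C\Lambda^{1/2}\delta_n\le\Lambda/8+C'\delta_n^2$, we obtain

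$$Eh(X,Y,\vartheta^*,\vartheta)\le-\tfrac38\Lambda(\vartheta^*,\vartheta)+C\delta_n^2,\qquad Eh(X,Y,\vartheta,\vartheta^*)\ge\tfrac38\Lambda(\vartheta,\vartheta^*)-C\delta_n^2.$$

The function $\phi$ is odd and satisfies $e^{\phi(t)}\le1+t+t^2$ for all $t$. With $\lambda=1/(8C_0)$, it follows that

$$Ee^{H_n(\vartheta^*,\vartheta)}\le e^{-n\lambda\Lambda(\vartheta^*,\vartheta)/4+Cn\delta_n^2},\qquad Ee^{-H_n(\vartheta,\vartheta^*)}\le e^{-n\lambda\Lambda(\vartheta,\vartheta^*)/4+Cn\delta_n^2}.$$

By the definition of $\hat\vartheta$, we have $H_n(\hat\vartheta,\vartheta^*)\le\max_\vartheta H_n(\vartheta^*,\vartheta)$. Therefore

$$\frac{n\lambda}8\Lambda(\hat\vartheta,\vartheta^*)\le\max_{\vartheta\in\mathcal N}\Big\{\frac{n\lambda}8\Lambda(\vartheta,\vartheta^*)-H_n(\vartheta,\vartheta^*)\Big\}+\max_{\vartheta\in\mathcal N}H_n(\vartheta^*,\vartheta).$$

By Jensen's inequality and (C1), each maximum has expectation at most

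$$Cn\delta_n^2+\log\sum_{\vartheta\in\mathcal N}e^{-cn\|\vartheta-\vartheta^*\|_2^2}\le Cn\delta_n^2+\log\sum_{j\ge1}e^{n\delta_n^2\{j-c(j-1)^2\}}\le C'n\delta_n^2.$$

The last step uses $n\delta_n^2\ge1$. Hence $E\|\hat\vartheta-\vartheta^*\|_2^2\le C\delta_n^2$, and the triangle inequality completes the proof. $\square$

**Proof of Theorem 3.5.** Expectations are conditional on the first part of the sample, and all bounds are uniform over the model.

*Step 1: the preliminary error.* By (C2), the norms $\|v\|_2$ and $|v|_V$ are equivalent on $V$. For each of the $K$ intervals $I$, put $N_I=|\Delta|+\sup_I|q|$. Then

$$K^{-1}\sum_IN_I^2\le C|v|_V^2,\qquad\|v\|_\infty\le CK^{1/2}|v|_V.\tag{A.8}$$

Let $e=\vartheta_0-\tilde\vartheta$. Both functions belong to the class in (C2). So there is a $v_0\in V$, with the same coefficients of $x_{(1)}$ as $e$, such that $\|e-v_0\|_\infty\le CK^{-2}\le Cn^{-1/2}$. Theorem 3.4, with $\delta_n$ a large multiple of $n^{-2/5}$, and (A.8) give

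$$\|e\|_2+|v_0|_V=O_P(n^{-2/5}),\qquad\|e\|_\infty=O_P(n^{-11/40}).\tag{A.9}$$

*Step 2: the linearized equations are well conditioned.* Let $J(x)$ be the derivative of $\theta\mapsto\Psi(\theta f^x)$ at $0$, and put

$$Gv=\big(K^{1/2}E[1_AJDv]\big)_A.$$

The derivative is linear in the density, and $\mathcal E$ is convex. By (B2), the matrices $J(x)$ therefore lie in a compact convex set of matrices whose singular values are bounded below. Let $\Pi$ denote conditional expectation given the box containing $X$. Then $\Pi J$ lies in the same set. This is why no smoothness of $J$ is needed.

The function $D$ is Lipschitz, and $D$ and $D^{-1}$ are bounded. So the oscillation of $Dv$ on a box above $I$ is at most $CN_I/M$. By (A.8), $\|Dv-\Pi(Dv)\|_2\le C|v|_V/M$. For large $M$,

$$\|\Pi(JDv)\|_2\ge\|(\Pi J)\,\Pi(Dv)\|_2-C|v|_V/M\ge c_1|v|_V.$$

Moreover,

$$|Gv|^2=\sum_AKP(A)\,E\big[1_A|\Pi(JDv)|^2\big].$$

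There are $M^d$ boxes above each interval. By (A.8), the boxes with $KP(A)<\eta$ contribute at most $C\eta M^d|v|_V^2$ to $\|\Pi(JDv)\|_2^2$. Choosing $\eta$ small gives

$$|Gv|\ge c|v|_V.\tag{A.10}$$

*Step 3: estimation of $G$.* Since $KP(A)\le C$, every square integrable function $\zeta$ satisfies

$$\sum_AK\,|E[1_A\zeta]|^2\le C\|\zeta\|_2^2.\tag{A.11}$$

By (2.1), the conditional density of $\tilde\varepsilon$ is $(De)f^X$. Condition (B2) gives

$$E[\psi(\tilde\varepsilon)|X]=JDe+O(|e|^2),\qquad E[\hat J|X]=J+O(b+|e|),\qquad E[|\hat J|^2|X]\le Cb^{-2}.$$

By (A.11), $E\hat G-G$ has operator norm $O(b+\|e\|_\infty)$. The matrix $\hat G$ is an average of independent matrices of rank at most two. By (A.8), their squared Frobenius norms are at most $CK^2|\hat J|^2$. Hence

$$\|\hat G-G\|=O_P\big(b+\|e\|_\infty+Kb^{-1}n^{-1/2}\big)=O_P(n^{-1/8}).$$

By (A.10), with probability tending to one, $\hat G$ is injective and its pseudoinverse $\hat G^+$ has bounded norm.

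*Step 4: conclusion.* By (A.9) and (A.11),

$$|E\hat z-Gv_0|\le C\big(\|e\|_\infty\|e\|_2+n^{-1/2}\big)=O_P(n^{-1/2}).$$

Since the boxes are disjoint, the covariance matrix of $\hat z$ is at most $Cn^{-1}$ times the identity. Write

$$\hat v-v_0=\hat G^+(G-\hat G)v_0+\hat G^+(E\hat z-Gv_0)+\hat G^+(\hat z-E\hat z).$$

The first term is $O_P(n^{-1/8-2/5})=o_P(n^{-1/2})$, and the second is $O_P(n^{-1/2})$. Given the first two parts of the sample, each coordinate of the third term has mean zero and variance $O(n^{-1})$. The slopes account for a fixed number $2(d-1)$ of coordinates, and the result follows. $\square$

**Proof of Theorem 3.6.** *(a) implies (b).* For $f\in\mathcal C_R$, the class $\mathcal P(5,1,R)$ contains the law under which $Y$ has density $f$ and is independent of $X$. The $\chi^2$ divergence between $f_0,f_1\in\mathcal C_R$ is at most $C\|f_1-f_0\|_*^2$. So the two sample laws are within $1/2$ in total variation whenever $\|f_1-f_0\|_*\le cn^{-1/2}$. By (a), this forces $|\Gamma(f_1)-\Gamma(f_0)|\le Cn^{-1/2}$ for all $n\ge n_0$, where $C$ and $n_0$ do not depend on the pair.

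Taking $n=\lfloor c^2\|f_1-f_0\|_*^{-2}\rfloor$ gives the Lipschitz bound for close pairs. Boundedness of $\Gamma$ on $\mathcal C_R$ gives it for the others. So (A2) holds. If $\Gamma$ were not an M-functional, Theorem 3.3 with $d=5$ and $u=1$ would give the lower bound $n^{-4/9}$, contrary to (a).

*(b) implies (c).* Take the function $\psi$ constructed in the proof of Theorem 3.2. The set $\mathcal E_R$ is convex. The derivative and moment bounds in (B2) follow from the facts about $\mathcal C_R$, since $|\psi|\le Cw$ and $\int w^2\kappa<\infty$.

For the last inequality in (B2), let $f\in\mathcal E_R$ and let $\theta$ range over a bounded set. By (A.4), there is an element of $L$ within $\|\cdot\|_*$-distance $C|\Psi(\theta f)|$ of $\theta f$, and both lie in a fixed class $\mathcal C_{R'}$. Condition (A2) gives

$$|\theta|=|\Gamma(\theta f)|\le C|\Psi(\theta f)|.$$

Theorem 3.5 now yields (c).

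*(c) implies (a).* Fix $f_0\in L\cap\mathcal C$. To each observation $(X,Y)$ from $P\in\mathcal P(5,1,R)$, attach an independent fair coin $B\in\{0,1\}$ and an independent uniform variable $X_{(2)}$. Put $X_{(1)}=(B,X^T)^T$. If $B=0$, replace $Y$ by an independent draw from $f_0$.

The new observations follow (2.4) with $d=7$ and $r_0=g_0=0$. The two coefficients of $B$ form the vector $\theta(P)$, and the other coefficients are zero. By (A.1), the conditions in (c) hold with a larger constant that does not depend on $P$. Hence $\theta(P)$ is root-$n$ estimable. $\square$
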